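# Tight Bounds for Selecting Candidate Parents under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of selecting $K$ candidate parents for each of $n$ nodes so as to maximize the covered posterior mass of directed acyclic graphs, DAGs, given the local scores. Viinikka, Hyttinen, Pensar, and Koivisto formulated the problem and solved a node-wise averaged variant of it in time $O(3^n n)$. We show that, under the Exponential Time Hypothesis (ETH), the problem itself is much harder. For $2\le K\le 2n/3$, exhaustive search is optimal up to a constant factor in the exponent. Our main result determines the tradeoff between time and accuracy when $K$ is part of the input. For every fixed $0\le\alpha<1$, the optimum can be approximated within a factor of $n^{\alpha n}$ in time $2^{O(n^{2-\alpha})}$, but under ETH not in time $2^{O(n^{2-\alpha-\varepsilon})}$ for any $\varepsilon>0$. In particular, single-exponential time suffices for the factor $n!$ but not for $(n!)^{1-\varepsilon}$. Finally, under Gap-ETH, a small constant additive error cannot be attained in time $n^{o(n)}$, even if the best candidates cover 99% of the posterior.

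## 1 Introduction

Bayesian learning of a directed acyclic graph (DAG) calls for averaging over a superexponential number of graphs. A common way to scale it up is to give each node a short list of candidate parents and to ignore the DAGs that use other parents [1–3]. The price is measured by the *coverage* of the lists, that is, the posterior probability of the retained DAGs. One minus the coverage is exactly the total variation distance between the restricted posterior and the true one. The same quantity controls the recent error bounds of Greenberg, Campbell, and Craiu [4] for order-based samplers.

Viinikka et al. [5, Section 4.1] posed the choice of candidates as an optimization problem, in two variants. The *maximum coverage problem* maximizes the probability that all nodes have their parents among their candidates. The *maximum mean coverage problem* maximizes the average of the node-wise probabilities. They solved the mean variant in time $O(3^n n)$ and used its solution as the benchmark for heuristics. They left the complexity of the first variant unsettled. We know of no later algorithm for it that improves on exhaustive search, which can take time $2^{\Theta(n^2)}$.

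One might expect single-exponential time to suffice here too. It suffices for finding a most probable DAG [6], for computing the partition function [7], and for perfect sampling [8]. Accordingly, the known hardness results for finding a best DAG [9, 10] do not yield superexponential lower bounds. We show that candidate selection behaves differently, by answering three questions.

- **Q1** *Can the coverage be maximized as fast as the mean coverage?* Not under ETH. For $2\le K\le 2n/3$, the problem cannot be solved in time $\binom{n-1}{K}^{o(n)}$. This excludes time $n^{o(n)}$ for two candidates and time $2^{o(n^2)}$ for $K=\lfloor n/2\rfloor$.

- **Q2** *How much time can be saved by approximation?* We give a simple algorithm with approximation ratio $t^n$ and running time $2^{O(n^2/t)}$, for any integer $1\le t\le n$. Our main theorem shows that, under ETH and with $K$ part of the input, this tradeoff is optimal for $t=\lfloor n^\alpha\rfloor$, up to a factor $n^{o(1)}$ in the exponent of the running time. For $K=\lfloor n^\kappa\rfloor$ with fixed $0<\kappa<1$, the best ratio attainable in single-exponential time is $K^{\Theta(n)}$, again under ETH.

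- **Q3** *Does it help if good candidates exist?* The restriction to candidates is most useful when the optimal coverage is close to one. Under Gap-ETH, a small constant additive error requires superexponential time even if the optimum exceeds $0.99$.

Table 1 collects the bounds. They are worst-case bounds over local scores, and the hard instances are not generated from data. The lower bounds also hold for score-equivalent posteriors, with $K\ge4$ in Q1.

**Table 1.** Time requirements of the maximum coverage problem. The last row assumes Gap-ETH, and the other lower bounds assume ETH. The constants satisfy $0\le\alpha<1$, $0<\kappa<1$, and $\varepsilon>0$.

| Task | Sufficient | Not sufficient |
|---|---|---|
| Exact, $2\le K\le 2n/3$ | $2^{O(n)}\binom{n-1}{K}^{n}$ | $\binom{n-1}{K}^{o(n)}$ |
| Ratio $n^{\alpha n}$, $K$ in the input | $2^{O(n^{2-\alpha})}$ | $2^{O(n^{2-\alpha-\varepsilon})}$ |
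| Ratio $n^{\alpha n}$, $K=\lfloor n^\kappa\rfloor$, $\alpha<\kappa/2$ | $2^{n^{1+\kappa-\alpha+o(1)}}$ | $2^{O(n^{1+\kappa-2\alpha-\varepsilon})}$ |
| Small constant additive error, optimum above $0.99$ | $2^{O(n^2)}$ | $n^{o(n)}$ |

The closest results in complexity theory concern other problems. Superexponential lower bounds are known, for example, for channel assignment [11] and for list edge coloring of multigraphs [12]. Our answer to Q1 packs many variables into long numbers, as is done in [11]. For independent sets, Chalermsook, Laekhanukit, and Nanongkai [13] proved that the tradeoff obtained by splitting an instance into blocks [14] is essentially optimal. Like them, we start from the PCP theorem of Moshkovitz and Raz [15]. Their tradeoff lies below time $2^n$, while ours lies above it. The new difficulty is to make a product of local scores on $n$ nodes test a formula with far more than $n$ variables, while wasting almost none of the entropy of the node order.

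## 2 Preliminaries

An *instance* consists of a set $V$ of $n$ nodes, a number $K\le n-1$, and a table of *local scores* $\pi_i(S)\ge0$ for $i\in V$ and $S\subseteq V\setminus\{i\}$. The scores are rationals with $\mathrm{poly}(n)$ bits, so the input has size $2^{O(n)}$. A DAG $G$ with parent sets $\mathrm{pa}(i)$ has the score $\pi(G)=\prod_i\pi_i(\mathrm{pa}(i))$, and the posterior is proportional to $\pi$. In our constructions, unspecified local scores are zero. A *root* is a node whose only nonzero score is $\pi_i(\emptyset)=1$. Logarithms are to base 2.

A *solution* is a tuple $C=(C_i)$ with $C_i\subseteq V\setminus\{i\}$ and $|C_i|\le K$. It *covers* $G$ if $\mathrm{pa}(i)\subseteq C_i$ for all $i$. Put

$$Z(C):=\sum_{G\text{ covered by }C}\pi(G).$$

The coverage of $C$ is $Z(C)/\sum_G\pi(G)$. Both sums can be computed in time $2^{O(n)}$ [7]. An algorithm has *ratio* $\rho$ if its output $C$ always satisfies $\rho Z(C)\ge\max_{C'}Z(C')$. When we restrict attention to instances with $K=K(n)$, the function $K(n)$ is assumed to be computable in time $\mathrm{poly}(n)$.

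Throughout, $\varphi$ is a 3-CNF formula with $N$ clauses, each with three literals. We use two hypotheses in the following forms.

- **ETH** [16]. No algorithm decides the satisfiability of $\varphi$ in time $2^{o(N)}$.
- **Gap-ETH** [17, 18]. For some $\delta>0$, no algorithm distinguishes in time $2^{o(N)}$ a satisfiable $\varphi$ from one in which every assignment violates at least $\delta N$ clauses.

All our reductions are deterministic. The lower bounds therefore extend to randomized algorithms under the randomized versions of the hypotheses.

## 3 Approximation by ordered partitions

The choices of different nodes interact only through acyclicity. If we fix a coarse order of the nodes, the interaction is confined to its blocks.

Let $1\le t\le n$, and fix positive integers $n_1,\dots,n_t\le\lceil n/t\rceil$ with sum $n$. Consider the ordered partitions $P=P_1\cdots P_t$ of $V$ with $|P_j|=n_j$. Let $Z_P(C)$ be the total score of the DAGs that are covered by $C$ and have no arc from a later part to an earlier one. Then

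$$Z_P(C)=\prod_{j=1}^t z(P_1\cup\dots\cup P_{j-1},\,P_j,\,C).$$

Here $z(U,T,C)$ is the sum of $\prod_{i\in T}\pi_i(S_i)$ over the choices $S_i\subseteq C_i\cap(U\cup T)$ that create no cycle in $T$. It depends only on the candidates of the nodes in $T$.

> **Algorithm 1.** Selecting candidates with $t$ blocks
>
> 1. For all disjoint $U,T\subseteq V$ with $|T|\le\lceil n/t\rceil$, compute $z^*(U,T):=\max_C z(U,T,C)$ by trying all candidate sets for the nodes in $T$.
> 2. By dynamic programming over subsets, find a partition $P$ that maximizes $\prod_j z^*(P_1\cup\dots\cup P_{j-1},P_j)$.
> 3. Output the candidates that attain the maxima for the parts of $P$.

**Proposition 1.** *Algorithm 1 has ratio $t^n$ and runs in time $2^{O(n)}\binom{n-1}{K}^{n/t}$. For $t=n$ it has ratio $\min\{n!,(2K+1)^n\}$.*

*Proof.* The output maximizes $\max_P Z_P(C)$ over $C$. Every DAG respects some $P$, so

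$$\max_P Z_P(C)\le Z(C)\le\sum_P Z_P(C).$$

There are at most $t^n$ partitions, and exactly $n!$ when $t=n$. This proves the ratios $t^n$ and $n!$.

Let $t=n$, and join each $i$ to the members of $C_i$ by undirected edges. The value $Z_P(C)$ depends only on the acyclic orientation that $P$ induces on this graph. In the upper bound on $Z(C)$ it thus suffices to sum over one $P$ per orientation. An acyclic orientation is determined by its indegrees, because two distinct orientations with equal indegrees differ on a union of directed cycles. The average degree is at most $2K$, so there are at most $\prod_i(\deg(i)+1)\le(2K+1)^n$ acyclic orientations.

For the running time, observe that $z(U,T,C)$ is a partition function on $T$, with the parents in $U$ summed out. It is computable in time $2^{O(n)}$. By monotonicity we need only try sets of size exactly $K$. There are at most $3^n$ pairs $(U,T)$, and rounding $n/t$ up costs a factor of at most $2^n$. ∎

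For $t=n$, the algorithm is the usual dynamic program for an optimal DAG [6], applied to sums of local scores. The $2^{O(n)}$-time guarantee $n!$ looks weak, but Section 5 shows that it is nearly the best possible.

## 4 Exact selection

We next answer Q1. The idea is that excluding a single directed cycle already makes $Z(C)$ a concave quadratic function of a product, and we can place its peak where we wish.

**Theorem 2.** *Assume ETH. Let $2\le K(n)\le 2n/3$ and $|K(n+1)-K(n)|\le1$ for all large $n$. Then the maximum coverage problem with $K=K(n)$ cannot be solved in time $\binom{n-1}{K}^{o(n)}$.*

*Proof.* The textbook reduction turns $\varphi$ into a Subset Sum instance with $O(N)$ positive integers of $O(N)$ bits each. Let $s$ be their sum and $T\le s$ the target.

Suppose first that $K\le n/8$. Take $m:=\lfloor n/2\rfloor$ *workers*, arranged cyclically, and $n-m$ roots. Let

$$k:=\Big\lfloor\log\binom{n-m}{K-1}\Big\rfloor=\Theta\big(K\log(n/K)\big).$$

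Assume that there are at most $mk$ integers, and distribute them among the workers, at most $k$ to each. For each worker, represent the subsets $x$ of its integers by distinct sets $D_x$ of $K-1$ roots. Write $v(x)$ for the sum of $x$, and put

$$\theta:=\frac1{100ms^2},\qquad \eta:=\theta s\le\frac1{100m},\qquad u(x):=1+\theta v(x),\qquad P_0:=1+\theta T.$$

Let $c_i:=(m+i-1)/(m+i)$ for $i=1,\dots,m$, except that $c_1$ is further divided by $P_0$. Then $\prod_i c_i=1/(2P_0)$ and $1-1/m-\eta\le c_i\le1-1/(2m)$. Denoting by $i^-$ the cyclic predecessor of worker $i$, set

$$\pi_i(D_x\cup\{i^-\}):=c_iu(x)^2,\qquad \pi_i(D_x):=u(x)-c_iu(x)^2.$$

The latter score is positive and at most $(1+\eta)(1/m+\eta)\le1.03/m$.

Call $C$ *proper* if every worker has $C_i=D_{x_i}\cup\{i^-\}$ for some $x_i$. If $i^-\in C_i$, then $C_i$ contains at most one set $D_x$, and the scores of the subsets of $C_i$ sum to at most $1+\eta$. If $i^-\notin C_i$, then $C_i$ contains at most $K\le m/3$ sets $D_x$, and the sum is below $0.35$. An improper $C$ with $Z(C)>0$ has a worker of the second kind, so $Z(C)\le0.35(1+\eta)^m<0.36$.

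For a proper $C$, the only cyclic choice of parent sets is the one in which every worker takes its predecessor. With $P:=\prod_i u(x_i)$, we get

$$Z(C)=P-\frac{P^2}{2P_0}=\frac{P_0}2-\frac{(P-P_0)^2}{2P_0}.$$

Let $v:=\sum_i v(x_i)$. Since $\theta v\le\eta$ and $\eta^2\le\theta/100$, we have

$$1+\theta v\le P\le e^{\theta v}\le1+\theta v+\theta/100.$$

In particular, $|P-P_0|\le2\eta$ and $Z(C)>0.49$, so every optimal solution is proper. Moreover, $|P-P_0|\le0.01\,\theta$ if $v=T$, and $|P-P_0|\ge0.99\,\theta$ otherwise. An optimal solution thus exhibits a subset with sum $T$ whenever one exists.

If $n/8<K\le3n/4$, let $d:=K-\lfloor n/32\rfloor$ and apply the construction with $n-d$ nodes and $K-d$ candidates. Then add $d$ roots and insert them into every parent set of the workers. Every solution with $Z(C)>0$ spends $d$ candidates of each worker on these roots, so the argument is unchanged.

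In both cases, $n$ nodes accommodate $\Theta(nK\log(n/K))$ integers. Choose the least $n$ that is large enough. As $K(n)$ changes slowly, $n\log\binom{n-1}K=O(N)$, and hence $n=o(N)$. The table is built in time $2^{O(n)}=2^{o(N)}$, and the supposed algorithm would decide $\varphi$ in time $2^{o(N)}$. ∎

## 5 Approximate selection

The preceding proof relies on exponentially small differences in coverage. The following theorem shows that the problem stays hard when enormous errors are allowed.

**Theorem 3.** *Assume ETH. Let $K=K(n)$ satisfy $K=n^{\kappa+o(1)}$ and $K=o(n)$, where $0<\kappa\le1$. Let $\alpha\ge0$ and $\gamma$ be constants with*

$$1\le\gamma<\max\{2\kappa-\alpha,\ 1+\kappa-2\alpha\}.$$

*Then no algorithm for the maximum coverage problem with this $K$ has ratio $n^{\alpha n}$ and running time $2^{O(n^\gamma)}$.*

**Corollary 4.** *Assume ETH, and fix $0<\varepsilon<1/2$.*

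*(a) Let $K$ be part of the input and let $0\le\alpha<1$. The ratio $n^{\alpha n}$ is attainable in time $2^{O(n^{2-\alpha})}$ but not in time $2^{O(n^{2-\alpha-\varepsilon})}$. In time $2^{O(n)}$, the ratio $n!$ is attainable but $(n!)^{1-\varepsilon}$ is not.*

*(b) Let $K=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. In time $2^{O(n)}$, the ratio $(2K+1)^n$ is attainable but $K^{(1/2-\varepsilon)n}$ is not.*

*Proof.* The upper bounds are Proposition 1 with $t=\lfloor n^\alpha\rfloor$ or $t=n$. For the lower bounds in (a), apply Theorem 3 with $K=\lfloor n/\log n\rfloor$, and note that $(n!)^{1-\varepsilon}\le n^{(1-\varepsilon)n}$. For (b), take $\alpha=(1/2-\varepsilon)\kappa$ and $\gamma=1$. ∎

### 5.1 Outline

A small fraction of the nodes will be *workers*, whose candidate sets store purported proofs that $\varphi$ is satisfiable. Almost all other nodes will be *tokens*, grouped into pools of size $t$. Nearly all of the posterior mass lies on DAGs in which the nodes appear in almost $t$ rounds, one token from each pool per round. The tokens that have appeared so far define messages. The workers of the round use the messages to select tests of their proof, and a DAG is covered only if all selected tests pass.

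If $\varphi$ is satisfiable, some solution admits almost $t^n$ orders of the tokens. Otherwise every solution admits at most $t^{\varepsilon n}$ orders, for an arbitrarily small constant $\varepsilon$. A worker sees only whether a token has appeared, which is one bit, yet over all rounds each token contributes almost $\log t$ bits to the gap. This reuse of bits that change only once resembles the write-once memories of Rivest and Shamir [19].

### 5.2 Timelines

We first construct the rounds. The instances in this section and in Section 6.1 consist of roots and disjoint *timelines*. Some of the roots, called *code nodes*, are shared by all timelines.

A timeline with $L$ rounds has a root $c_0$ followed by a sequence of workers. The sequence is cut into $L$ nonempty segments, the *rounds*, and $c_j$ denotes the last worker of round $j$. The timeline also has some *pools*, each consisting of $t>L$ tokens numbered by $\mathbb Z_t$. Each worker *reads* some of these pools, and in every round each pool is read by at least one worker. With $W:=2^{n^2}$, the scores have the following form.

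- A token has score $W^j$ for the parent set $\{c_{j-1}\}$, for $j=1,\dots,L+1$. If it takes this parent set, we say that it is *released* at time $j$.
- The scores of a worker in round $j$ are 0 or 1. Each of its parent sets of score 1 consists of its predecessor in the sequence, exactly $j$ tokens from each pool it reads, and some code nodes.

A *schedule* releases one token of each pool at each of the times $1,\dots,L$, and the remaining tokens at time $L+1$. A DAG is *tight* if its score is positive and its release times form a schedule.

**Lemma 5.** *The tight DAGs are exactly the graphs obtained as follows. Choose a schedule, and give each worker of each round $j$ a parent set of score 1 whose tokens are those released by time $j$ in the pools it reads. All tight DAGs have the same score $W_0$, and all other DAGs together have score at most $W_0$.*

*Proof.* In a DAG of positive score, the workers of a timeline form a directed path. A token released after time $j$ is a descendant of every worker of round $j$, so it is a parent of none of them. Hence each pool releases at least $j$ tokens by time $j$, for every $j\le L$. The sum of its release times is

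$$\sum_{j=0}^L\#\{\text{tokens released after time }j\}\le\sum_{j=0}^L(t-j).$$

Equality holds for all pools exactly when the DAG is tight. Tight DAGs thus have a common score $W_0$, and any other DAG has score at most $W_0/W$. There are at most $W$ DAGs.

In a tight DAG, a worker of round $j$ has only $j$ tokens available in each pool it reads, so it takes exactly these. Conversely, each graph described in the lemma is acyclic. A topological order lists the roots, the tokens released at time 1, the workers of round 1, the tokens released at time 2, and so on. ∎

### 5.3 Tests

We use two published results.

**Label cover.** An instance has a biregular bipartite multigraph $(A,B,E)$, a label set $\Sigma_u\subseteq\{0,1\}^\lambda$ for each $u\in A$, and a label set $\Sigma$ for the vertices in $B$. Each edge $e=uv$ has a map $f_e:\Sigma_u\to\Sigma$, and a labeling $x$ satisfies $e$ if $f_e(x_u)=x_v$. Moshkovitz and Raz [15] give the following for any soundness $s\ge1/\mathrm{polylog}\,N$. In time $2^{\mathrm{polylog}\,N}$ one can turn $\varphi$ into an instance with at most $N^{1+o(1)}$ edges and with $\lambda,|\Sigma|\le\mathrm{polylog}\,N$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $s$ of them. (In a formulation with partial maps, discard at each $u$ the labels on which some incident map is undefined.)

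**Extractors** [20]. For $r\ge2m$ there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^r\times\{1,\dots,\ell\}\to\{0,1\}^m$, with $\ell\le r^{O(1)}$, that has the following property. If $a$ is uniform on any set of at least $2^{2m}$ strings and $j$ is uniform and independent of $a$, then $\mathrm{Ext}(a,j)$ is within total variation distance $1/4$ of uniform.

We combine these into a *test system*, which consists of *cells* and *channels*. Each cell has a set of $\lambda$-bit labels and *listens* to at most $\Delta$ channels. Each channel has at least one listener. A *message* is an element of $\mathbb Z_t^w$. Whether a listener *accepts* a message on a channel is determined by the listener's own label. Under a labeling of all cells, a message *passes* on a channel if all listeners of the channel accept it, and otherwise it *fails*.

**Lemma 6.** *Fix $1<\beta<2$, $0<\sigma<1$, and a power of two $w>7/\sigma$. Let $n:=\lceil N^{1/\beta}\rceil$, let $t$ be the power of two with $n^\sigma\le t<2n^\sigma$, and let $1\le g\le n$. In time $2^{o(N)}$ we can either decide $\varphi$ or tabulate a test system with $N^{1+o(1)}$ cells, $g$ channels, and $\lambda,\Delta=N^{o(1)}$, such that the following hold.*

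*(a) If $\varphi$ is satisfiable, then under some labeling at most $\frac12(t/w)^w$ messages fail on each channel.*

*(b) If $\varphi$ is unsatisfiable, then under every labeling the product over the channels of the numbers of passing messages is at most $(8n^6t)^g$.*

The hashing step in the proof is in the spirit of Feige's reduction to covering problems [21]. Amplifying a gap with few random bits, as we do next, goes back to Zuckerman [22].

*Proof.* Assume that $N$ is large. Put $m:=\lceil2\log n\rceil$ and $r:=w\log t-m\ge2m$, and take the extractor, for which $\ell\le\mathrm{polylog}\,N$. Let $q$ be the least power of two with $q\ge4\ell w^w$. Construct a label cover instance with soundness $s:=1/(8qw)$.

If $A$ or $B$ has fewer than $N/((\lambda+\log|\Sigma|)\log N)$ vertices, we decide $\varphi$ in time $2^{o(N)}$ by trying all labelings of that side. Otherwise both sides have $N^{1+o(1)}$ vertices. Then $|B|\ge n$, and the vertices of $A$ have degree $\Delta=N^{o(1)}$.

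The cells are the vertices of $A$. Partition $B$ into parts $B_1,\dots,B_g$, each of size at least $|B|/(2g)$. A cell listens to channel $i$ if it has a neighbor in $B_i$.

Let $\mathcal H$ be a family of $\mathrm{polylog}\,N$ hash functions $\Sigma\to\{0,\dots,q-1\}$ whose values are uniform and pairwise independent. Truncated affine maps over a binary field will do. A *basic test* of channel $i$ is a pair $(v,h)\in B_i\times\mathcal H$. It passes under a labeling $x$ of $A$ if

$$h(f_e(x_u))\ne0\quad\text{for every edge } e=uv \text{ at } v. \tag{1}$$

A channel has at most $n^{\beta+o(1)}\le2^m$ basic tests. Map $\{0,1\}^m$ onto them as evenly as possible, so that no test receives more than twice the average number of strings. We say that a string passes if its test does.

Identify the messages with the pairs $(a,b)\in\{0,1\}^r\times\{0,1\}^m$. The message $(a,b)$ selects the tests of the $\ell$ strings $\mathrm{Ext}(a,j)\oplus b$. A listener accepts the message if its own edges satisfy (1) in all selected tests. Thus a message passes exactly when all its strings pass.

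(a) Take a labeling that satisfies all edges. At each $v$ the values $f_e(x_u)$ coincide, so a fraction $1/q$ of the basic tests of a channel fail. Hence at most a fraction $2/q$ of the strings fail. Each string selected by a uniform message is uniform. By the union bound, at most a fraction $2\ell/q\le\frac12w^{-w}$ of the messages fail.

(b) Fix a labeling of $A$, and let $d_v$ be the number of distinct values $f_e(x_u)$ at $v$. Labeling $v$ by the most frequent value satisfies at least a fraction $1/d_v$ of its edges. By regularity, the mean of $1/d_v$ over $B$ is at most $s$. For a random $h$, the number of the $d_v$ values that hash to zero has mean $d_v/q$ and variance at most $d_v/q$. By Chebyshev's inequality, $(v,h)$ passes with probability $p_v\le q/d_v$. Therefore $\sum_v p_v\le qs|B|$.

Call channel $i$ *bad* if more than half of its strings pass. Then more than a quarter of its basic tests pass, so $\sum_{v\in B_i}p_v>|B|/(8g)$. There are consequently at most $8qsg=g/w$ bad channels.

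Consider a channel that is not bad, and fix $b$. If $(a,b)$ passes, then all the values $\mathrm{Ext}(a,j)$ lie in a fixed set of density at most $1/2$. By the extractor property, this holds for fewer than $2^{2m}$ strings $a$. So at most $2^{3m}\le8n^6$ messages pass on the channel. A bad channel has at most $t^w$ passing messages. The product over all channels is at most $(8n^6)^g(t^w)^{g/w}=(8n^6t)^g$. ∎

### 5.4 Proof of Theorem 3

**Parameters.** Choose constants $\sigma>\alpha$ and $\beta>\gamma$ such that one of the following holds:

$$\text{(I)}\quad\beta<2\kappa-\sigma,\qquad\qquad\text{(II)}\quad\beta<1+\kappa-2\sigma.$$

In either case $1<\beta<2$ and $0<\sigma<\kappa$. Choose a power of two $w\ge4$ so large that

$$\big(\sigma(w-1)-7\big)(1-3/w)>\alpha w. \tag{2}$$

In particular, $w>7/\sigma$. Take $n$ and $t$ as in Lemma 6, and put $k:=\lfloor K/9\rfloor$ and $L:=t-t/w$. We will use $J$ timelines, a test system with $g$ channels, and at most $p$ cells per worker. In case (I), let

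$$g:=\Big\lfloor\frac{k-1}{wt}\Big\rfloor,\qquad J:=\Big\lfloor\frac{(1-1/w)n}{gwt}\Big\rfloor,\qquad p:=\Big\lfloor\frac k\lambda\Big\rfloor.$$

In case (II), let

$$g:=\Big\lfloor\frac{(1-1/w)n}{wt}\Big\rfloor,\qquad J:=1,\qquad p:=\Big\lfloor\frac{k-1}{\lambda\Delta wt}\Big\rfloor.$$

For large $n$, all these numbers are positive and $g\le n$.

**Nodes.** Each timeline has $L$ rounds, and it has $w$ pools for each channel. In each round, distribute a full copy of the set $A$ of cells among $\lceil|A|/p\rceil$ workers, at most $p$ cells to each. A worker reads the pools of the channels to which its cells listen. In both cases, a worker reads at most $k-1$ tokens, and its cells have at most $2^{p\lambda}\le2^k$ joint labelings.

There are $2^k$ binary words of length $8k$ with pairwise Hamming distances greater than $k$. They can be chosen greedily in time $2^{O(k)}$, as each word excludes at most $(8e)^k<2^{5k}$ words. Pad them with zeros to length $K-k$. Create two code nodes per position, one for each bit value. Each word then becomes a *code set* of $K-k$ nodes, and the union of any two code sets has more than $K$ nodes. For each worker, represent the labelings $x$ of its cells by distinct code sets $D_x$.

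The number of tokens is $Jgwt$. Since $k=o(n)$ and $t=o(n)$, it lies between $(1-2/w)n$ and $(1-1/w)n$ for large $n$. The number of workers is

$$JL\lceil|A|/p\rceil=\begin{cases}n^{(1-\kappa)+\sigma+(\beta-\kappa)+o(1)}&\text{in case (I)},\\ n^{\sigma+(\beta-\kappa+\sigma)+o(1)}&\text{in case (II)},\end{cases}$$

which is $o(n)$ by the choice of $\beta$. The code nodes and the roots $c_0$ also number $o(n)$. We add isolated roots to get exactly $n$ nodes. For later use, put

$$M:=JgL\ge(1-3/w)\,n/w. \tag{3}$$

**Scores.** Given subsets of the $w$ pools of a channel, define their message as the vector of their $w$ sums modulo $t$. Consider a worker of round $j$ and a parent set that consists of its predecessor, a code set $D_x$, and $j$ tokens from each pool it reads. This set has score 1 if the worker's cells, labeled by $x$, accept the resulting messages on all channels they listen to. Otherwise it has score 0.

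The tokens released by time $j$ define one message per channel in round $j$ of each timeline. Once the earlier rounds are fixed, distinct choices of the $w$ new tokens of a channel give distinct messages. In particular, the messages determine the schedule.

**The satisfiable case.** Take the labeling from Lemma 6(a). As the candidates of a worker, choose its predecessor, the tokens it reads, and the code set of its labels. These are at most $1+(k-1)+(K-k)=K$ nodes. Give each token its $L+1\le K$ possible parents. By Lemma 5, every schedule whose messages all pass yields a covered tight DAG.

Build such a schedule round by round. Each pool always has at least $t/w$ unreleased tokens, so at least $(t/w)^w$ distinct messages can be produced on each channel. At most $\frac12(t/w)^w$ of them fail. The choices for different channels and timelines are independent. Hence

$$\max_C Z(C)\ge Z_{\rm yes}:=W_0\Big(\tfrac12(t/w)^w\Big)^M.$$

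**The unsatisfiable case.** Let $C$ be any solution with $Z(C)>0$. The candidate set of each worker contains at least one of its code sets, and it has no room for two. So $C$ determines a labeling of all cells in each round of each timeline. These labelings may differ from round to round.

By Lemma 5, a covered tight DAG is determined by its schedule, and hence by its messages. Each message must pass under the labeling of its round. Lemma 6(b), applied to each of the $JL$ rounds, bounds the number of covered tight DAGs by $(8n^6t)^M$. Adding the other DAGs gives

$$Z(C)\le Z_{\rm no}:=2W_0(8n^6t)^M.$$

**Conclusion.** For large $n$, by (2) and (3),

$$\frac{Z_{\rm yes}}{Z_{\rm no}}\ge\Big(\frac{t^{w-1}}{32\,w^wn^6}\Big)^M\ge n^{(\sigma(w-1)-7)M}>n^{\alpha n}.$$

An algorithm with ratio $n^{\alpha n}$ therefore returns a solution with $Z(C)>Z_{\rm no}$ exactly when $\varphi$ is satisfiable. Building the score table and evaluating $Z(C)$ take time $2^{O(n)}$. Since $n^\gamma=o(N)$, a running time of $2^{O(n^\gamma)}$ would let us decide $\varphi$ in time $2^{o(N)}$, contradicting ETH. ∎

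## 6 Restricted posteriors

We next consider two properties that one may hope to exploit in applications: a high optimal coverage and score equivalence.

### 6.1 High coverage

Theorem 3 makes no promise about the optimal coverage, which may be tiny. A timeline with a single round gives a lower bound at the other extreme.

**Theorem 7.** *Assume Gap-ETH. There is a constant $\varepsilon_0>0$ such that no algorithm finds in time $n^{o(n)}$ a solution whose coverage is within an additive $\varepsilon_0$ of the optimum. This holds even if $K=O(\sqrt n)$ and the optimal coverage exceeds $0.99$.*

*Proof.* Let $k:=\lfloor(\log n)/6\rfloor$, and choose the least $n$ with $\lfloor n/2\rfloor k\ge N$. Then $n\log n=O(N)$. Take one timeline with $L=1$, with $\lfloor n/2\rfloor$ workers, and with $r$ pools of two tokens, where $1000N\le2^r<2000N$. Every worker reads every pool. Add $8^k\le\sqrt n$ code nodes, and add isolated roots to reach $n$ nodes.

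Distribute the clauses among the workers, at most $k$ to each. For worker $i$, consider the assignments to the variables of its clauses that satisfy these clauses. There are at most $8^k$ of them, and if there are none, $\varphi$ is unsatisfiable. Fix a map $d\mapsto x_{i,d}$ from the code nodes onto these assignments.

There are $6N$ pairs consisting of an occurrence of a variable in $\varphi$ and a bit. Associate them with distinct schedules, and call the other schedules *idle*. Worker $i$ has one parent set of score 1 for each schedule. This set contains its predecessor and the released tokens. If the schedule is associated with an occurrence of variable $y$ and the bit $b$, the set also contains every code node $d$ for which $x_{i,d}$ assigns $b$ to $y$.

By Lemma 5, each of the $2^r$ schedules has exactly one tight DAG, and the coverage of a solution is within $2^{-r}$ of the fraction of schedules it covers.

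Set $K:=8^k+2r$. Each worker must then omit its predecessor, a token, or a code node. Omitting only code nodes covers all idle schedules, so the optimal coverage exceeds $0.99$.

Suppose that $\varphi$ has a satisfying assignment. Let each worker omit one code node that represents the restriction of this assignment. Exactly one schedule per occurrence is missed, $3N$ in total.

Suppose instead that every assignment violates at least $\delta N$ clauses. If a worker omits its predecessor or a token, at least half of all schedules are missed. Otherwise each worker $i$ omits a code node, which represents some assignment $x_i$. Call a variable *disputed* if two of the $x_i$ give it different values. At least one schedule is missed for every occurrence, and both are missed if the variable is disputed. Take an assignment that agrees with the $x_i$ on the undisputed variables. Each clause that it violates contains a disputed variable. So at least $3N+\delta N$ schedules are missed.

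The optimal coverages in the two cases are thus separated by at least $\delta/2000-o(1)$. An algorithm with error $\varepsilon_0:=\delta/4000$, followed by an evaluation of the coverage, would distinguish them in time $n^{o(n)}=2^{o(N)}$. ∎

### 6.2 Score equivalence

A posterior is *score equivalent* if Markov equivalent DAGs have equal probabilities. We can enforce this by giving each node two auxiliary parents. Orienting arcs with the help of auxiliary nodes is a device familiar from hardness proofs for structure learning [9, 23].

**Proposition 8.** *Theorems 3 and 7, and Theorem 2 for $K\ge4$, remain true for instances whose posterior is score equivalent.*

*Proof.* Take an instance on $V$, and let $Q=2^{\mathrm{poly}(n)}$ be so large that all nonzero scores lie in $[1/Q,Q]$. Replace the zero scores by $1/Q$. Add $2\lceil\sqrt n\rceil$ nodes, called *tags*, and give each $i\in V$ a distinct pair $T_i$ of tags. For $X\subseteq V$ and a set $T$ of tags, define

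$$\Phi(X\cup T):=Q^{-(n+5)\binom{|T|}2}\cdot\begin{cases}Q^3\,\pi_i(X\setminus\{i\})&\text{if }T=T_i\text{ for some }i\in X,\\ Q^{-|X|}&\text{if }|T|=1,\\ 1&\text{otherwise.}\end{cases}$$

Let the new scores be $\pi'_v(S):=\Phi(S\cup\{v\})/\Phi(S)$. The product $\pi'_u(S)\,\pi'_v(S\cup\{u\})$ is symmetric in $u$ and $v$. Reversing a covered arc therefore preserves the score of a DAG, which implies score equivalence [24].

The second factor of $\Phi$ lies in $[Q^{-n},Q^4]$. It follows that a tag has score 1 for the empty set and at most $1/Q$ for any other parent set. A node $i\in V$ has score $Q^3\pi_i(X)$ for $X\cup T_i$, and at most $Q^2$ for a parent set whose set of tags is not $T_i$.

Divide the scores of the nodes in $V$ by $Q^3$, which leaves the posterior unchanged. Every score is now within $1/Q$ of its value in an ideal instance, where the tags are roots and each $i$ has its original scores with $T_i$ added to every parent set. With $K+2$ candidates, the ideal instance is equivalent to the original one with $K$ candidates.

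The ideal scores do not depend on $Q$. By increasing $Q$, we can thus make the error in every $Z(C)$, and in the total score, less than $2^{-n^c}$ for any fixed $c$. This preserves the gaps in all three reductions, the smallest of which is $\Omega(\theta^2)$ in Theorem 2. Finally, each reduction works equally well when $O(\sqrt n)$ nodes and two candidates per node are set aside for the tags. ∎

## 7 Concluding remarks

We have shown that, under ETH, the $O(3^nn)$ bound of Viinikka et al. for the mean coverage cannot be extended to the coverage, even approximately. For unrestricted $K$, committing to a single node order gives essentially the best worst-case guarantee available in single-exponential time. Optimizing larger blocks exhaustively is essentially the best use of additional time.

Two gaps remain. First, for $K=\lfloor n^\kappa\rfloor$ with $\kappa<1$, we have not determined the exact tradeoff. The time exponent in the upper bound is $1+\kappa-\alpha$, while Theorem 3 gives $\max\{2\kappa-\alpha,1+\kappa-2\alpha\}$ when this exceeds 1. The loss arises because a worker spends $t$ candidates to read one pool. Second, for a small constant additive error our bounds leave room between $n^{\Omega(n)}$ and $2^{O(n^2)}$. It would also be useful to find verifiable conditions on the posterior under which the candidates that maximize the mean coverage are nearly optimal for the coverage.

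## Statement of broader impact

This work is theoretical. It limits the guarantees that a general method for selecting candidate parents can offer. It does not show that existing heuristics perform poorly on typical data.
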